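# MULTIPLICATIVE CENSORING ON THE HALF-LINE: HOW THE TAIL AFFECTS THE $L_p$-RISK FOR A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A density on $(0,\infty)$, or one of its derivatives, is estimated from a multiplicatively censored sample. We assume Besov smoothness and a moment condition of any order $a>0$, and use the unweighted $L_p$-risk, $1\le p\le\infty$. We characterize when uniformly consistent estimation is possible. In that range we determine the minimax rate up to constants, on the boundaries between zones as well. The exception is one range of classes containing unbounded densities, where our bounds differ by a logarithmic factor. One estimator attains all the upper bounds without knowing $p$, $a$ or the smoothness, given an upper limit for the latter. Two of the four zones are absent under compact support. In one of them, where $a<1$, even the sup-norm rate has no logarithm. On $[0,1]$, the result sharpens the main theorem of Abbaszadeh, Chesneau and Doosti (2013) under fewer assumptions.

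**Key-Words:**

- *multiplicative censoring; density derivatives; heavy tails; adaptive estimation; Besov balls; minimax lower bounds.*

**AMS Subject Classification:**

- 62G07, 62G20.

## 1. INTRODUCTION

Under multiplicative censoring, the data are

$$Y_i=U_iX_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ have an unknown density $f$ on $(0,\infty)$, the $U_i$ are uniform on $[0,1]$, and all these variables are independent. The model goes back to Vardi [19]. Our target is the derivative $f^{(m)}$ of a fixed order $m\ge0$.

The starting point is the work of Abbaszadeh, Chesneau and Doosti [1]. They suppose that $f$ is supported on $[0,1]$, that $f,\dots,f^{(m)}$ are square integrable and vanish at both endpoints, and that $Y_1$ has a density bounded by a known constant. Their Theorem 4.2 bounds the $L_p$-risk, $p<\infty$, of a hard thresholding wavelet estimator over Besov balls. They leave lower bounds open.

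Later work allows unbounded support, for other risks. Brunel, Comte and Genon-Catalot [9] study kernel estimators under pointwise and integrated quadratic risk; the second moment enters their integrated variance. Laguerre expansions are used in [4]. Belomestny and Goldenshluger [5] obtain pointwise minimax rates for general multiplicative errors. They observe that accuracy deteriorates at distant points and that moment conditions counteract this. Brenner Miguel, Comte and Johannes [7] obtain adaptive minimax rates for a weighted $L_2$-risk over Mellin–Sobolev classes. For direct observations and for additive noise, unbounded support is known to create a "tail zone" for the $L_p$-risk; see [15], [14] and [16]. We know of no corresponding result for (1.1), where the noise can grow with the location.

We extend the theorem of [1] to the half-line and to $p=\infty$, assuming only Besov smoothness and a moment condition of order $a>0$. The main findings are the following.

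- Besides the dense and sparse zones, there are a tail zone and, for $a<1$, a *spike zone*. The rates in these two zones are pure powers of $n$ that depend on $a$.
- A single estimator attains the rates, for all smoothness indices below a prescribed order, whenever uniformly consistent estimation is possible.
- The rates are optimal up to constants, with the exact logarithms on the boundaries. The only exception is the sparse zone when $m=0$ and the Besov parameters satisfy $s<1/r$. There we prove optimality up to a logarithmic factor.
- On $[0,1]$, the three side conditions of [1] can be dropped. The logarithm disappears in the dense zone, and its power decreases on the critical boundary.

Section 2 sets up the expansion and the function classes, and Section 3 constructs the estimator. The theorems are in Section 4, two examples in Section 5, and the proofs in Section 6.

## 2. MULTISCALE EXPANSION AND BESOV BALLS

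We write $\|\cdot\|_p$ for function norms and $|\cdot|_p$ for sequence norms. The domain $\Omega$ is $(0,\infty)$ or $(0,1)$. In the second case, $f$ and $f^{(m)}$ are extended by zero. An integer $N\ge1$ is fixed throughout.

### 2.1. Multiscale expansion

We use piecewise polynomials, as in [3], together with smooth dual functions. This avoids boundary conditions.

Split the half-line into the *blocks* $I_0=[0,1)$ and $I_\ell=[2^{\ell-1},2^\ell)$, $\ell\ge1$, and let $T_\ell=|I_\ell|$. For an interval $Q=[x_Q,x_Q+|Q|)$ and a function $\eta$, put $\eta_Q(x)=\eta((x-x_Q)/|Q|)$.

Let $\phi_i(t)=t^{i-1}\mathbf 1_{[0,1)}(t)$ for $1\le i\le N$. Choose $\tilde\phi_i\in C_c^\infty(0,1)$ with $\int\phi_i\tilde\phi_k=\delta_{ik}$. The operator

$$\Pi_QF=\frac1{|Q|}\sum_{i=1}^N\Big(\int F\tilde\phi_{i,Q}\Big)\phi_{i,Q}$$

reproduces polynomials of degree less than $N$ on $Q$. Let $\psi_1,\dots,\psi_{2N}$ be the functions $\phi_i(2\,\cdot)$ and $\phi_i(2\cdot-1)$. If $Q',Q''$ are the halves of $Q$, then

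$$(\Pi_{Q'}+\Pi_{Q''}-\Pi_Q)F=\frac1{|Q|}\sum_{i=1}^{2N}\Big(\int F\tilde\psi_{i,Q}\Big)\psi_{i,Q} \tag{2.1}$$

for fixed $\tilde\psi_i\in C_c^\infty(0,1)$. The left side vanishes on polynomials of degree less than $N$, so each $\tilde\psi_i$ has $N$ vanishing moments.

Let $K_0$ be the power of two in $[\ln^2n,2\ln^2n)$, and let $\mathcal Q_\ell^0$ be the partition of $I_\ell$ into $K_0$ equal intervals. A *cell* is a pair $(j,\ell)$ with $j\in\mathbb Z$, $\ell\ge0$ and $2^jT_\ell\ge K_0$. For a given cell we write

$$h=2^{-j},\qquad T=T_\ell,\qquad K=T/h,$$

and $\mathcal Q_{j,\ell}$ is the partition of $I_\ell$ into $K$ intervals of length $h$.

### 2.2. Besov balls

Let $\omega_N(F,t)_r$ be the $L_r$-modulus of smoothness of order $N$, with differences taken inside $\Omega$. For $0<s<N$ and $r,q\in[1,\infty]$, set

$$[F]_{s,r,q}=\big|\big(2^{js}\omega_N(F,2^{-j})_r\big)_{j\in\mathbb Z}\big|_q .$$

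The ball $B^s_{r,q}(M)$ consists of the functions that lie in $L_r$ on bounded subsets of $\Omega$ and satisfy $[F]_{s,r,q}\le M$. Up to a change of radius, it contains the ball of the usual Besov norm.

We use Whitney's inequality in its summed form [11, Chapter 6]. For disjoint intervals $Q\subset\Omega$ of common length $t$, there are polynomials $P_Q$ of degree less than $N$ with

$$\big|\big(\|F-P_Q\|_{L_r(Q)}\big)_Q\big|_r\le C\,\omega_N(F,t)_r. \tag{2.2}$$

## 3. ESTIMATORS

### 3.1. Methodology

The density $g(y)=\int_y^\infty x^{-1}f(x)\,dx$ of $Y=Y_1$ is nonincreasing and satisfies $yg(y)\le1$. For a compactly supported Lipschitz function $\eta$, let $\mathcal D\eta(y)=\eta(y)+y\eta'(y)$. Since $x^{-1}\int_0^x\mathcal D\eta=\eta(x)$, we have

$$\mathbb E\,\mathcal D\eta(Y)=\mathbb E\,\eta(X). \tag{3.1}$$

This identity also underlies [1] and [9].

Define

$$c_{i,Q}=|Q|^m\int f^{(m)}\tilde\phi_{i,Q},\qquad \theta_{i,Q}=|Q|^m\int f^{(m)}\tilde\psi_{i,Q}=(-1)^m\int f\,(\tilde\psi_i^{(m)})_Q .$$

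Telescoping (2.1) gives, with convergence in $L_1$ on each block,

$$f^{(m)}=\sum_{\ell\ge0}\sum_{Q\in\mathcal Q^0_\ell}\sum_i\frac{c_{i,Q}\,\phi_{i,Q}}{|Q|^{m+1}}+\sum_{(j,\ell)}\sum_{Q\in\mathcal Q_{j,\ell}}\sum_i\frac{\theta_{i,Q}\,\psi_{i,Q}}{|Q|^{m+1}}. \tag{3.2}$$

Take three disjoint subsamples of size $\lfloor n/3\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. By (3.1), the estimators

$$\hat c_{i,Q}=(-1)^m\,\mathbb P_3\mathcal D(\tilde\phi_i^{(m)})_Q,\qquad \hat\theta_{i,Q}=(-1)^m\,\mathbb P_3\mathcal D(\tilde\psi_i^{(m)})_Q$$

are unbiased.

### 3.2. Main estimator

The detail coefficients are selected in three steps.

*Noise level.* Set $S_0=\hat S_0=1$. For $\ell\ge1$, set $S_\ell=\mathbb P(Y>T_\ell/4)$ and $\hat S_\ell=\mathbb P_1\mathbf 1_{(T_\ell/4,\infty)}$. A cell is *active* if $n\hat S_\ell\ge2K$. For an active cell, put

$$\hat\tau=\sqrt{\hat S_\ell K/n},\qquad \hat\rho=\sqrt{n\hat S_\ell/K}.$$

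*Screening by mass.* For a dyadic interval $J$, let $\chi_J(x)=(1-2\,\mathrm{dist}(x,J)/|J|)_+$. The candidates of an active cell are

$$\mathcal C=\big\{Q\in\mathcal Q_{j,\ell}:\ \mathbb P_2\mathcal D\chi_J\ge\hat\tau\ \text{ for all dyadic }J\text{ with }Q\subset J\subset I_\ell\big\}.$$

*Thresholding by rank.* Let $\bar K=\max\{|\mathcal C|,\min(K,\hat\rho)\}$. For $1\le k\le|\mathcal C|$, define

$$\Lambda_k=\min\big\{\ln(e\bar K/k),\sqrt{\ln(en)}\big\},\qquad t_k=\kappa\hat\tau\Lambda_k(1+\Lambda_k/\hat\rho).$$

For each $i$, rank the $\hat\theta_{i,Q}$, $Q\in\mathcal C$, by decreasing modulus, breaking ties by position. Set $\tilde\theta_{i,Q}=\hat\theta_{i,Q}$ if this coefficient has rank $k$ and modulus greater than $t_k$. All other $\tilde\theta_{i,Q}$, including those of inactive cells, are zero.

The estimator $\hat f^{(m)}$ is (3.2) with $\hat c$ and $\tilde\theta$ in place of $c$ and $\theta$. It has finitely many nonzero terms. Once the dual functions are fixed, its only tuning parameter is $\kappa$.

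**Remark 3.1.** Thresholds that decrease with the rank come from false discovery rate methods and complexity penalties; see [2] and [6]. The screening step uses $f\ge0$: a coefficient can be large only where $f$ has mass. In model (1.1), our variance bound for the mass of a window decreases as the window grows. Screening therefore leaves $O(\hat\rho)$ candidates on average, however large $K$ is. This is what removes the logarithm in the spike zone.

## 4. RESULTS

Let $0<s<N$, $a>0$ and $p,q,r,b\in[1,\infty]$. Denote by $\mathcal F$ the class of densities on $\Omega$ that satisfy:

**(A1)** the weak derivative $f^{(m)}$ belongs to $B^s_{r,q}(M)$;

**(A2)** $\big|\big(2^{a\ell}\,\mathbb P(X>2^\ell)\big)_{\ell\ge0}\big|_b\le L$.

Up to constants, (A2) bounds $\mathbb EX^a$ when $b=1$, and $\sup_xx^a\mathbb P(X>x)$ when $b=\infty$. It holds automatically when $\Omega=(0,1)$.

Put

$$\beta=s+m,\qquad\gamma=\beta+1-\frac1r,\qquad s'=s-\frac1r+\frac1p,\qquad d=1+\max\Big(1,\frac1a\Big),$$

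and define the exponents

$$(\mu_0,\lambda_0,\alpha_0)=\frac{(dm+3,\ (d-1)s,\ s)}{d\beta+3},\qquad \alpha_1=\frac{s(\gamma+a)-s'\beta}{a\beta+3(\gamma+a)},\qquad \alpha_2=\frac{s'}{d\gamma+1}.$$

The zones are delimited by $p_1$ and $p_2$, where

$$\frac1{p_1}=\frac{\mu_0}r+|a-1|\lambda_0,\qquad p_2=\frac{r(2\beta+3)}{2m+3}.$$

We have $p_1=p_2$ for $a=1$ and $p_1<p_2$ for $a>1$. Let $\bar q=q$ if $p\ne r$, and $\bar q=r$ if $p=r$. The rate is

$$\varphi_n=\begin{cases}
n^{-\alpha_1}, & p<p_1\quad\text{(tail zone)},\\[1mm]
n^{-\alpha_0}(\ln n)^{(1/p-\mu_0/\bar q-\lambda_0/b)_+}, & p=p_1,\ a\ne1,\\[1mm]
n^{-\alpha_2}, & p>p_1,\ a<1\quad\text{(spike zone)},\\[1mm]
n^{-\alpha_0}, & p_1<p<p_2,\ a>1\quad\text{(dense zone)},\\[1mm]
(\ln n/n)^{\alpha_2}(\ln n)^{(1/p-\mu_0/q)_+}, & p=p_2,\ a\ge1,\\[1mm]
(\ln n/n)^{\alpha_2}, & p>p_2,\ a\ge1\quad\text{(sparse zone)}.
\end{cases}$$

**Theorem 4.1** (upper bound)**.** *Let $1\le u<\infty$. There is $\kappa_0$, depending only on $u$, $m$, $N$ and the dual functions, such that the following holds for every fixed $\kappa\ge\kappa_0$. For all parameters with $s'>0$ and $\alpha_1>0$, there is $C>0$ such that, for large $n$,*

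$$\sup_{f\in\mathcal F}\Big(\mathbb E\|\hat f^{(m)}-f^{(m)}\|_p^u\Big)^{1/u}\le C\varphi_n .$$

For the lower bounds we need a nondegeneracy condition, which holds whenever $M$ is large enough and $L>0$:

**(A3)** some density $f_0$ satisfies (A1) and (A2) with radii strictly smaller than $M$ and $L$.

Let $\mathcal R_n=\inf_{\hat F}\sup_{f\in\mathcal F}\mathbb E\|\hat F-f^{(m)}\|_p$, where the infimum is over all estimators.

**Theorem 4.2** (lower bound)**.** *Let $\Omega=(0,\infty)$ and assume (A3). There is $c>0$ such that the following hold for large $n$.*

1. *Suppose $s'>0$ and $\alpha_1>0$. Then $\mathcal R_n\ge c\varphi_n$, except possibly when*
$$a\ge1,\qquad p>p_2,\qquad m=0,\qquad s<1/r. \tag{4.1}$$
*In the case (4.1), $\mathcal R_n\ge cn^{-\alpha_2}$.*
2. *If $s'\le0$ or $\alpha_1\le0$, then $\mathcal R_n\ge c$. The same holds for every $p$ if (A2) is removed from the definition of $\mathcal F$.*

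**Corollary 4.1** (unit interval)**.** *Let $\Omega=(0,1)$ and $s'>0$. Under (A1) alone, the bound of Theorem 4.1 holds with*

$$\varphi_n=\begin{cases}
n^{-s/(2\beta+3)},&p<p_2,\\
(\ln n/n)^{s'/(2\gamma+1)}(\ln n)^{(1-r/q)_+/p},&p=p_2<\infty,\\
(\ln n/n)^{s'/(2\gamma+1)},&p>p_2\text{ or }p=\infty.
\end{cases}$$

*Under (A3), $\mathcal R_n\ge c\varphi_n$, except possibly when $p>p_2$, $m=0$ and $s<1/r$. In that case $\mathcal R_n\ge cn^{-s'/(2\gamma+1)}$.*

**Remark 4.1.** Taking $u=p$ gives the risk used in [1], and $p<p_2$ is their condition $rs>(m+3/2)(p-r)$. Compared with their Theorem 4.2, the corollary replaces $\ln n/n$ by $1/n$ in the dense zone. On the boundary, it replaces the extra factor $(\ln n)^{(p-r/q)_+}$ by $(\ln n)^{(1-r/q)_+}$. It also proves the optimality of $n^{-sp/(2s+2m+3)}$ in the dense zone, which is the question raised there. In other models, block thresholding is known to remove the logarithm for homogeneous classes; see [10].

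**Remark 4.2.** For additive noise, smoothness alone allows uniform estimation on the whole line [17]. Part 2 of Theorem 4.2 shows that this fails for (1.1).

**Perspectives.** We do not determine the power of the logarithm in the case (4.1). We also make no attempt to optimize $\kappa_0$ or to calibrate it numerically.

## 5. EXAMPLES

In both examples $\Omega=(0,\infty)$ and (A3) holds.

**Example 1.** Take $p=r=u=2$ and $b=1$, so that $\mathbb EX^a$ is bounded. The minimax mean integrated squared error has exact order $n^{-2\alpha}$, where

$$\alpha=\begin{cases}
\dfrac{s}{2\beta+3},&a\ge2,\\[3mm]
\dfrac{s(a+1/2)}{(a+3)\beta+3(a+1/2)},&1/3\le a\le2,\\[3mm]
\dfrac{s}{1+(1+1/a)(\beta+1/2)},&0<a\le1/3.
\end{cases}$$

Thus two moments are exactly what is needed to keep the compact-support rate.

**Example 2.** Take $m=0$ and $p=q=r=\infty$, that is, a Hölder–Zygmund density and the sup-norm. The minimax rate is

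$$\Big(\frac{\ln n}n\Big)^{s/(2s+3)}\quad\text{if }a\ge1,\qquad\qquad n^{-s/(s+2+(s+1)/a)}\quad\text{if }a<1.$$

The power of $n$ is continuous at $a=1$, but the logarithm is present only for $a\ge1$.

## 6. PROOFS

The constants $c,C>0$ may change from line to line. They do not depend on $n$, on the cell or on $f\in\mathcal F$. We take $n$ large, and write $\mathbb E_v[Z]=(\mathbb E|Z|^v)^{1/v}$.

There are only $2N$ values of the index $i$, so we fix one and omit it. Within a cell, $\theta$ denotes the vector $(\theta_Q)_{Q\in\mathcal Q_{j,\ell}}$. The vector $\theta_j$ collects all blocks at level $j$. We use the same convention for other arrays, and put

$$S=S_\ell,\qquad \tau=\sqrt{SK/n},\qquad\rho=\sqrt{nS/K}.$$

An array $e$ on a cell or on a level contributes to (3.2) a function of $L_p$-norm at most $h^{-m-1+1/p}|e|_p=h^{s'-\gamma}|e|_p$. Note that $h^{s'-\gamma}\le K^{m+1}$.

For $\ell\ge1$, the independence of $U$ and $X$ and the monotonicity of $g$ give

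$$\mathbb P(X\ge T/2)\le2S,\qquad g(y)\le4S/T\quad(y\ge T/2). \tag{6.1}$$

Hence $|\theta_Q|\le C\,\mathbb P(X\in Q)$ and $|\theta|_1\le CS$ in every cell. By (2.2), the vanishing moments, (A1) and (A2),

$$|\theta_j|_r\le M_jh^\gamma,\qquad S_\ell\le L_\ell T_\ell^{-a},\qquad |(M_j)|_q+|(L_\ell)|_b\le C, \tag{6.2}$$

for some positive sequences $(M_j)$ and $(L_\ell)$. Convolving them with $(2^{-\delta|k|})_k$, we may assume that consecutive terms have ratios in $[2^{-\delta},2^\delta]$, where $\delta>0$ is fixed and as small as needed. This is the frequency envelope device of [18].

Consider the event

$$\mathcal A=\big\{|\hat S_\ell-S_\ell|\le\tfrac12\max(S_\ell,K_0/n)\ \text{ for all }\ell\big\}.$$

By Bernstein's inequality, the $\ell$-th condition fails with probability at most $2e^{-cK_0}$. It also fails with probability at most $nS_\ell$, because for $nS_\ell<1$ failure requires $\hat S_\ell>0$. Summing the geometric means of these two bounds gives

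$$\mathbb P(\mathcal A^c)\le C\sqrt n\,e^{-c\ln^2n}. \tag{6.3}$$

The next two propositions hold conditionally on the first subsample, on $\mathcal A$.

**Proposition 6.1.** *For $\kappa\ge\kappa_0$, the error in each cell splits as $\tilde\theta-\theta=e+e'$, where*

$$|e|_w\le5|\theta|_w\quad(1\le w\le\infty),\qquad |e|_\infty\le C\tau\sqrt{\ln n}, \tag{6.4}$$

$$\mathbb E_v[|e|_w]\le C_{v,w}\,\tau\min(K,\rho)^{1/w}\quad(1\le v,w<\infty), \tag{6.5}$$

$$\mathbb E_u[|e'|_1]\le C\tau K^{-m-3}+C\min(h^\gamma,S,K/n). \tag{6.6}$$

For a triple $(\mu,\lambda,\alpha)$ with sum one, define

$$z=\frac1p-\frac\mu r-\lambda+\alpha,\qquad A_1=s-\beta\lambda-(\beta+3)\alpha,\qquad A_2=A_1+z=s'-\gamma\lambda-(\gamma+1)\alpha,$$

$$A=\min(A_1,A_2),\qquad B=\alpha-a\lambda+z_+ .$$

Then $A+B=s'-(\gamma+a)\lambda-\gamma\alpha$. Call the triple *admissible* if $0\le\mu<1$, $\lambda\ge\alpha\ge0$, and either $\lambda>\alpha$ or $z>0$.

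**Proposition 6.2.** *For every admissible triple and every $1\le v<\infty$,*

$$\mathcal E_{j,\ell}:=h^{s'-\gamma}\,\mathbb E_v[|e|_p]\le C\,M_j^\mu L_\ell^\lambda\,n^{-\alpha}h^AT^B. \tag{6.7}$$

*If $\alpha=0$, the same bound holds for $h^{s'-\gamma}|\theta|_p$.*

**Proof of Proposition 6.1:** In an inactive cell, $nS\le4K$, so $\rho\le2$. Take $e=-\theta$ and $e'=0$. All claims follow from $|\theta|_1\le CS=C\tau\rho$.

In an active cell, $S>K_0/n$ and $S/2\le\hat S_\ell\le3S/2$. Thus $\hat\tau\asymp\tau$, $\hat\rho\asymp\rho$, $\min(\rho,\hat\rho)\ge1$ and $\bar K\le K\le n$.

*Step 1: deviations.* Let $J\subset I_\ell$ be dyadic of length $Rh$. Let $\eta$ be supported in the concentric double of $J$, with $|\eta|\le C$ and $|\eta'|\le C/|J|$. Then

$$\|\mathcal D\eta\|_\infty\le CK/R,\qquad \mathbb E(\mathcal D\eta(Y))^2\le CSK/R. \tag{6.8}$$

The second bound follows from (6.1) if $\ell\ge1$, and from $yg(y)\le1$ if $\ell=0$. Bernstein's inequality gives, for $k=2,3$,

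$$\mathbb P\big(|\mathbb P_k\mathcal D\eta-\mathbb E\eta(X)|\ge t\hat\tau\big)\le2\exp\Big(-\frac{cRt^2}{1+t/\hat\rho}\Big). \tag{6.9}$$

*Step 2: screening.* Let $y_Q=\mathbb P(X\in Q)/\hat\tau$, so that $\sum_Qy_Q\le C\hat\rho$. Every $J\supset Q$ has $\mathbb E\chi_J(X)\ge y_Q\hat\tau$. For $y_Q\ge2$, summing (6.9) over these $J$ gives

$$\mathbb P(Q\notin\mathcal C)\le Ce^{-cy_Q^2}. \tag{6.10}$$

After enlarging $C$, this holds for all $Q$. By Minkowski's inequality,

$$\mathbb E_v\Big[\sum_{Q\notin\mathcal C}|\theta_Q|^w\Big]\le C\tau^w\sum_Qy_Q^we^{-cy_Q^2/v}\le C\tau^w\sum_Q\min(1,y_Q)\le C\tau^w\min(K,\rho). \tag{6.11}$$

Call a dyadic interval $J\subset I_\ell$ *heavy* if $\mathbb E\chi_J(X)\ge\hat\tau/2$. The windows of a given length overlap at most twice, so there are at most $C\rho$ heavy intervals of each length. Let $R_Qh$ be the length of the smallest heavy $J\supset Q$, with $R_Q=2K$ if there is none. Put $R_*=\min_QR_Q$.

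At most $C\rho R$ intervals $Q$ have $R_Q=R$. Moreover, $\mathbb P(Q\in\mathcal C)\le Ce^{-cR_Q}$; for $R_Q\ge2$ this is (6.9) applied to the ancestor of length $R_Qh/2$. Therefore, with constants depending on $v$,

$$\mathbb E_v[|\mathcal C|]\le\sum_Q\mathbb P(Q\in\mathcal C)^{1/v}\le C\rho e^{-cR_*},\qquad\mathbb E_v[\bar K]\le C\min(K,\rho). \tag{6.12}$$

*Step 3: smoothness limits the concentration of mass.* We claim that

$$\tau\le C(\rho R_*h)^\gamma. \tag{6.13}$$

Let $\Delta=C_1\hat\rho R_*h/2$, where $C_1\ge1$ is a large constant. If $\Delta>T/2$, the claim follows from $\tau\le1\le T$.

Otherwise $R_*\le K$, and some $J$ of length $R_*h$ is heavy. At most four dyadic intervals of length $R_*h/2$ cover the support of $\chi_J$ in $[0,\infty)$. One of them, say $J'$, has mass at least $\hat\tau/8$. The dyadic interval of length $T/2$ containing $J'$ lies in one block and has mass at most $2S$. Inside it, choose an interval $I'\supset J'$ of length $\Delta$.

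By (2.2), Hölder's inequality and $m$ integrations, some polynomial $P$ of degree less than $N+m$ satisfies $\|f-P\|_{L_1(I')}\le C\Delta^\gamma$. Since $\sup_{I'}|P|\le C\Delta^{-1}\|P\|_{L_1(I')}$,

$$\frac{\hat\tau}8\le\int_{J'}f\le C\Delta^\gamma+C\frac{|J'|}\Delta(S+\Delta^\gamma)\le C\Delta^\gamma+\frac{C\hat\tau}{C_1}.$$

Here $C$ does not depend on $C_1$, so a large $C_1$ gives (6.13).

*Step 4: thresholding.* Condition also on the second subsample. Let $\xi_Q=\hat\theta_Q-\theta_Q$ for $Q\in\mathcal C$. A star denotes the decreasing rearrangement of the moduli over $\mathcal C$. Define

$$G=\{\xi_k^*\le t_k/8\ \text{ for all }k\le|\mathcal C|\}.$$

A signed sum of $k$ of the $\xi_Q$ is a centred empirical mean. By (6.8) and disjointness of supports, the function being averaged is bounded by $CK$ and has second moment at most $CkSK$. The sum thus exceeds $C_2k\hat\tau(\sqrt x+x/\hat\rho)$ with probability at most $e^{-kx}$. The constant $C_2$ depends only on $m$, $N$ and the dual functions.

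Put $D=\kappa/(8C_2)$, and choose $\kappa_0$ so that $D\ge2+16u(m+5)$. Take $x=D\Lambda_k^2$. There are at most $(2e\bar K/k)^k\le e^{2k\Lambda_k^2}$ signed subsets of size $k$. Also $\Lambda_k\ge1$ and $\Lambda_1\le(1+\ln k)\Lambda_k\le2\sqrt k\Lambda_k$, so $k\Lambda_k^2\ge k/2+\Lambda_1^2/8$. For $\mathcal C\ne\emptyset$, the conditional probability of $G^c$ is therefore at most

$$\sum_ke^{-(D-2)k\Lambda_k^2}\le Ce^{-2u(m+5)\Lambda_1^2}. \tag{6.14}$$

Since $t_{\lceil k/2\rceil}\le4t_k$, on $G$ we have

$$\hat\theta_k^*\le\theta^*_{\lceil k/2\rceil}+\xi^*_{\lceil k/2\rceil}\le\theta^*_{\lceil k/2\rceil}+t_k/2.$$

A retained coefficient of rank $k$ thus has modulus at most $2\theta^*_{\lceil k/2\rceil}$. A discarded one has modulus at most $t_k$. Hence, on $G$,

$$|\tilde\theta|_w\le4|\theta|_w,\qquad|(\tilde\theta-\theta)\mathbf 1_{\mathcal C}|_w\le2|(t_k)|_w. \tag{6.15}$$

*Step 5: the splitting.* Call $Q$ *exceptional* if either $Q\in\mathcal C$ and $G$ fails, or $Q\notin\mathcal C$ and $y_Q>C_3\sqrt{\ln n}$. Let $e'$ be the restriction of $\tilde\theta-\theta$ to the exceptional intervals, and let $e$ be the rest.

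The first bound in (6.4) follows from (6.15). Outside $\mathcal C$, the second holds by definition. On $\mathcal C$, we have $|e_Q|\le C\min(t_1,\tau\rho)\le C\tau\sqrt{\ln n}$, because $\min(\rho,\rho^{-1}\ln n)\le\sqrt{\ln n}$.

For finite $w$,

$$\sum_kt_k^w\le C\tau^w\sum_{k\le\bar K}\ln^{2w}(e\bar K/k)\le C\tau^w\bar K.$$

Together with (6.11), (6.12) and (6.15), this proves (6.5).

It remains to bound $e'$. By (6.10), for large $C_3$, its part outside $\mathcal C$ contributes at most $C\tau Kn^{-m-4}\le C\tau K^{-m-3}$.

Its part on $\mathcal C$ has $\ell_1$-norm at most $\mathbf 1_{G^c}\sum_{Q\in\mathcal C}(t_1+|\xi_Q|)$. We have $t_1\le C\tau\Lambda_1^2$ and $|\mathcal C|\Lambda_1^2\le e^{2\Lambda_1^2}$, and (6.9) gives $\mathbb E_{2u}[\xi_Q]\le C\tau$. By Cauchy–Schwarz and (6.14), the conditional $L_u$-norm of this part is at most

$$C\tau e^{-(m+3)\Lambda_1^2}\mathbf 1_{\{\mathcal C\ne\emptyset\}}\le C\tau\big(K^{-m-3}+\rho^{-\gamma-2}\mathbf 1_{\{\mathcal C\ne\emptyset\}}\big).$$

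Here we used $\bar K\ge\min(K,\hat\rho)$, $K\le n$, and the fact that $e^{-\ln^2x}$ decays faster than every power of $x$.

By (6.12), the last term has $L_u$-norm at most $C\tau\rho^{-\gamma-1}e^{-cR_*}$. This is at most $Ch^\gamma$ by (6.13). It is also at most $C\tau/\rho=CK/n\le CS$. This proves (6.6). □

**Proof of Proposition 6.2:** If $\lambda>\alpha$, take $w=(\lambda+\alpha)/(\lambda-\alpha)$. Hölder's inequality in dimension $K$ gives $|e|_p\le K^{z_+}|e|_r^\mu|e|_w^{1-\mu}$. By (6.2), (6.4) and (6.5),

$$\mathbb E_v[|e|_p]\le CK^{z_+}(M_jh^\gamma)^\mu\tau^{\lambda+\alpha}\rho^{\lambda-\alpha}=CK^{z_+}(M_jh^\gamma)^\mu S^\lambda(K/n)^\alpha.$$

If $\lambda=\alpha$ and $z>0$, choose a finite $w\ge1$ with $(1-\mu)/w\le z$. Then $|e|_p\le K^{z-(1-\mu)/w}|e|_r^\mu|e|_w^{1-\mu}$, and the bound $C\tau K^{1/w}$ in (6.5) gives the same estimate.

Substituting $K=T/h$ and $S\le L_\ell T^{-a}$ yields (6.7). For $\alpha=0$ we have $w=1$, and the argument applies to $\theta$ because $|\theta|_1\le CS$. □

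**Proof of Theorem 4.1:** Take $v=\max(u,p)$ if $p<\infty$, and $v=u$ otherwise. We first show that everything except the arrays $e$ contributes $O(n^{-\alpha_2})$. Note that $\alpha_2<1/2$, since $s'\le\gamma$.

*Distant cells.* Since $s'>0$ and $\alpha_1>0$, we can choose $\alpha=0$ and

$$\frac{s'}{\gamma+a}<\lambda<\min\Big(\frac s\beta,\frac{s'}\gamma\Big).$$

Then $A>0>A+B$ and $h^AT^B=K^{-A}T^{A+B}$. So, for some $\epsilon>0$,

$$h^{s'-\gamma}|\theta|_p+\mathcal E_{j,\ell}\le C(KT)^{-\epsilon}.$$

The detail series in (3.2) therefore converges absolutely in $L_p$, with bounded norm. At a cost $O(1/n)$, we may restrict all sums involving $e$ to $|j|,\ell\le C\ln n$.

*The event $\mathcal A^c$.* In an active cell, $|\tilde\theta|_1\le CK\,\mathbb P_3\mathbf 1_{I_\ell}$ and $K\le n$. The estimated detail series thus always has $L_p$-norm at most $Cn^{m+2}$. By (6.3), the contribution of $\mathcal A^c$ is $O(1/n)$.

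*The coarse coefficients.* Let $u'=\max(u,2)$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E_{u'}[\hat c_Q-c_Q]\le CK_0S_\ell^{1/u'}n^{-1/2}$ for $Q\in\mathcal Q^0_\ell$. By (6.2), these coefficients contribute at most $CK_0^{m+3}n^{-1/2}$ in total.

*The arrays $e'$.* The first term of (6.6) contributes at most $C\sum_{j,\ell}\tau K^{-2}\le Cn^{-1/2}$. For the second, let $a'=\min(a,1)$ and $h_n=n^{-1/(d\gamma+1)}$. For each $t\in(0,1]$, a geometric summation gives

$$h^{s'-\gamma}\sum_\ell\min\Big(h^\gamma,T_\ell^{-a'},\frac{T_\ell}{nh}\Big)\le C_t\,h^{s'}\Big(\frac{h_n}h\Big)^{t(\gamma+a'/(1+a'))}.$$

Use $t=1$ for $h\ge h_n$ and a small $t$ for $h<h_n$. The sum over $j$ is at most $Ch_n^{s'}=Cn^{-\alpha_2}$.

We now sum the contributions of $e$. At the triple $P_0=(\mu_0,\lambda_0,\alpha_0)$, direct substitution gives

$$A_1=0,\qquad\alpha-a\lambda+z=\frac1p-\frac1{p_1},\qquad z=\begin{cases}1/p-1/p_2,&a\ge1,\\1/p-1/p_1,&a<1.\end{cases} \tag{6.16}$$

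In each case below, the exponent of $1/n$ is either $\alpha_2$ or the last coordinate of a triple with $A_2\ge0$ and $\lambda\ge(d-1)\alpha$. Such a triple has $\alpha\le\alpha_2$. Hence $n^{-\alpha_2}\le C\varphi_n$ in all cases.

*Case 1: $p<p_1$.* On the line $A_1=0$, the quantity $\alpha-a\lambda+z$ equals $s'-(\gamma+a)\lambda-\gamma\alpha$ and increases with $\alpha$. It vanishes at $\alpha=\alpha_1$ and is positive at $P_0$. At its zero we therefore have $0<\alpha<\alpha_0$ and $\lambda>\lambda_0$. It follows that

$$\lambda>(d-1)\alpha\ge\alpha,\qquad z=a\lambda-\alpha>0,\qquad \mu=(m+3\alpha)/\beta>0.$$

So $A=B=0$ at this triple, and all nearby triples are admissible.

Near it, $(A,B)$ is an invertible affine function of $(\lambda,\alpha)$, with determinant $\pm(a\beta+3(\gamma+a))$. Write $\alpha=\alpha_1-c_1A-c_2B$, with real constants $c_1,c_2$. Then (6.7) gives

$$\mathcal E_{j,\ell}\le Cn^{-\alpha_1}(hn^{c_1})^A(Tn^{c_2})^B$$

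for all four choices $(A,B)=(\pm\epsilon,\pm\epsilon)$, with $\epsilon$ small. The minimum of these bounds decays geometrically in both indices, so $\sum_{j,\ell}\mathcal E_{j,\ell}\le Cn^{-\alpha_1}$.

*Case 2: $a<1$ and $p>p_1$.* The line $\alpha=a\lambda$ contains $P_0$, and along it both $A_1$ and $A_2$ decrease with $\alpha$. We have $A_2<0$ at $P_0$ and $A_2=0$ at $\alpha=\alpha_2$. Thus $0<\alpha_2<\alpha_0$. At the latter triple, $z=-A_1<0$, $\lambda>\alpha$, $\mu>0$ and $A=B=0$.

Near this triple, $(A,B)=(A_2,\alpha-a\lambda)$ is again an invertible affine function. The argument of Case 1 gives $\sum_{j,\ell}\mathcal E_{j,\ell}\le Cn^{-\alpha_2}$. This includes $p=\infty$.

*Case 3: $a>1$ and $p_1<p<p_2$.* At $P_0$ we have $z>0$ and $B<0$. The triples $P_0\pm\epsilon(-2,1,1)$ give

$$\mathcal E_{j,\ell}\le Cn^{-\alpha_0}T^{-c}\min\big\{nh^{2\beta+3},(nh^{2\beta+3})^{-1}\big\}^\epsilon.$$

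The sum is at most $Cn^{-\alpha_0}$.

*Case 4: $p=p_1$ and $a\ne1$.* Here $p<\infty$, and $A=B=0$ at $P_0$. Define

$$(\lambda',\alpha',B')=\begin{cases}(1,\ 1,\ 1-a+2/r),&a>1,\\ \big(1+1/r,\ 1-1/r,\ 1-1/r-a(1+1/r)\big),&a<1,\end{cases}\qquad A'=2\beta+3\alpha'. \tag{6.17}$$

For small $|t|$, the triple $P_0+t(-2,\lambda',\alpha')$ is admissible, with $A=-A't$ and $B=B't$. The difference $1/p_1-1/r$ equals $-\alpha_0B'$ if $a>1$, and $\lambda_0B'$ if $a<1$. Hence $B'=0$ exactly when $p=r$.

Suppose first that $p\ne r$. Set

$$W_{j,\ell}=M_j^{-2}L_\ell^{\lambda'}n^{-\alpha'}2^{A'j+B'\ell},\qquad k_{j,\ell}=\min(W_{j,\ell},W_{j,\ell}^{-1})^\epsilon.$$

Taking $t=\pm\epsilon$ gives $\mathcal E_{j,\ell}\le Cn^{-\alpha_0}M_j^{\mu_0}L_\ell^{\lambda_0}k_{j,\ell}$. For small $\delta$, $\ln W_{j,\ell}$ is monotone in each index, with increments bounded away from zero. So $(k_{j,\ell})$ has bounded row and column sums, and its total over $\ell\le C\ln n$ is $O(\ln n)$.

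The blocks are disjoint and $v\ge p$. The $p$-th power of the contribution of $e$ is therefore at most

$$\sum_\ell\Big(\sum_j\mathcal E_{j,\ell}\Big)^p\le Cn^{-p\alpha_0}\sum_{j,\ell}M_j^{p\mu_0}L_\ell^{p\lambda_0}k_{j,\ell}\le Cn^{-p\alpha_0}(\ln n)^{(1-p\mu_0/q-p\lambda_0/b)_+}.$$

The last step is Hölder's inequality with weights $k_{j,\ell}$, combined with (6.2). If $p\mu_0/q+p\lambda_0/b>1$, we first lower the exponents of the bounded sequences $M_j$ and $L_\ell$.

Suppose now that $p=r$. Then $(\lambda',\alpha')$ is proportional to $(\lambda_0,\alpha_0)$. The value $t=\mu_0/2$ gives the admissible triple $(0,\lambda_0,\alpha_0)/(1-\mu_0)$, with $B=0$ and $A=-s\mu_0/(1-\mu_0)$. Sum the $p$-th powers of (6.7) over $\ell\le C\ln n$, and also use $|e_j|_r\le Ch^\gamma$. This gives

$$h^{s'-\gamma}\,\mathbb E_v[|e_j|_p]\le C\min\big\{h^s,\ \varphi_n^{1/(1-\mu_0)}h^{-s\mu_0/(1-\mu_0)}\big\}.$$

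The two terms agree at $h^s=\varphi_n$, so the sum over $j$ is at most $C\varphi_n$.

*Case 5: $a\ge1$ and $p\ge p_2$.* Now $S_\ell T_\ell\le C$. With $\varepsilon_n=\sqrt{\ln n/n}$, (6.2) and (6.4) give

$$|e_j|_r\le CM_jh^\gamma,\qquad|e_j|_\infty\le C\varepsilon_nh^{-1/2}. \tag{6.18}$$

Suppose $p>p_2$ or $p=\infty$, and read $r/p$ as $0$ in the latter case. Define $h_*$ by $h_*^{\gamma+1/2}=\varepsilon_n$. Interpolation in (6.18) gives

$$h^{s'-\gamma}|e_j|_p\le Ch^{s'}\min\big\{1,(h_*/h)^{(\gamma+1/2)(1-r/p)}\big\}.$$

In this range $(\gamma+1/2)(1-r/p)>s'$. The sum over $j$ is thus at most $Ch_*^{s'}=C\varphi_n$.

Finally let $p=p_2<\infty$, so that $\mu_0=r/p$ and $\alpha_0=\alpha_2$. We use a pointwise interpolation familiar from Gagliardo–Nirenberg inequalities [8]. Let $E_j=h^{-m-1}\sum_Q|e_Q|\mathbf 1_Q$, the sum running over level $j$, and let $\Gamma=\max_{|j|\le C\ln n}h^{-s}E_j$. By (6.18),

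$$\sum_jE_j\le C\sum_j\min(\varepsilon_nh^{-m-3/2},h^s\Gamma)\le C\varepsilon_n^{1-\mu_0}\Gamma^{\mu_0},$$

$$\|\Gamma\|_r^r\le C\sum_{|j|\le C\ln n}M_j^r\le C(\ln n)^{(1-r/q)_+}.$$

Hence $\|\sum_jE_j\|_p\le C\varphi_n$. □

**Proof of Theorem 4.2:** All the bounds come from one construction. For a function $F$, let

$$\mathcal N(F)=\|F\|_1+[F^{(m)}]_{s,r,q}+\Big|\Big(2^{a\ell}\int_{2^\ell}^\infty|F|\Big)_{\ell\ge0}\Big|_b.$$

A *site* $\sigma$ consists of $H_\sigma\ge2$ intervals of length $h_\sigma\le1$ in $\Omega\cap[T_\sigma/4,2T_\sigma]$, where $T_\sigma\ge1$, together with a height $\vartheta_\sigma>0$.

**Lemma 6.1.** *Assume (A3), and consider finitely many sites whose intervals are all disjoint. Let $f_1\ge0$ be smooth and compactly supported in $\Omega$, with $\mathcal N(f_1)\le C$, and let $g_1(y)=\int_y^\infty x^{-1}f_1(x)\,dx$. Suppose that, on each site,*

$$f_1\ge\vartheta_\sigma,\qquad n\vartheta_\sigma^2h_\sigma^3\le CT_\sigma^2\,g_1\ln H_\sigma, \tag{6.19}$$

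*and that*

$$a_j=2^{j\beta}\big|(\vartheta_\sigma h_\sigma^{1/r})_{\sigma:\,2^{-j}\le h_\sigma<2^{1-j}}\big|_r\quad\text{satisfies}\quad|(a_j)|_q\le C. \tag{6.20}$$

*Then $\mathcal R_n\ge c\,|(\vartheta_\sigma h_\sigma^{1/p-m})_\sigma|_p$.*

*Proof.* Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$. For an interval $Q$ of the site $\sigma$, put

$$V_Q=(\vartheta_\sigma h_\sigma/T_\sigma)\,\zeta_Q,\qquad F_Q(x)=-xV_Q'(x).$$

Then $\int F_Q=0$ and $\int_y^\infty x^{-1}F_Q(x)\,dx=V_Q(y)$. Also $\|F_Q^{(k)}\|_\infty\le C_k\vartheta_\sigma h_\sigma^{-k}$ for every $k$. Since $F_Q$ is supported in $Q$,

$$\|F_Q^{(m)}\|_p\ge h_\sigma^{-m}\|F_Q\|_p\ge c\,\vartheta_\sigma h_\sigma^{1/p-m}. \tag{6.21}$$

Choose one interval $Q_\sigma$ in each site, uniformly and independently, and set

$$f=\Big(1-\epsilon\int f_1\Big)f_0+\epsilon f_1+\epsilon^2\sum_\sigma F_{Q_\sigma}.$$

Group the terms of $Z=\sum_\sigma F_{Q_\sigma}^{(m)}$ by scale as in (6.20). The $j$-th group has $L_r$-norm at most $Ca_j2^{-js}$, and its $N$-th derivative has $L_r$-norm at most $Ca_j2^{j(N-s)}$. Hence

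$$2^{ks}\omega_N(Z,2^{-k})_r\le C\sum_ja_j\min\big(2^{(k-j)s},2^{(j-k)(N-s)}\big), \tag{6.22}$$

and $[Z]_{s,r,q}\le C$ by Young's inequality. Moreover, $|\sum_\sigma F_{Q_\sigma}|\le Cf_1$. For a small fixed $\epsilon$, it follows that $f\in\mathcal F$ and $f\ge\epsilon f_1/2$, so $g\ge\epsilon g_1/2$.

Consider two such densities that differ only at the site $\sigma$. Bounding the Kullback divergence by the $\chi^2$-divergence and using (6.19), the two laws of the sample have divergence at most $C\epsilon^3\ln H_\sigma\le0.1\ln H_\sigma$. Every rule for identifying $Q_\sigma$ therefore errs with probability at least $1/4$. This follows from Pinsker's inequality if $H_\sigma=2$, and from Fano's inequality otherwise.

Given an estimator $\hat F$, select at each site the alternative closest to it in $L_p$ on that site. By (6.21), an error forces a loss of at least $c\vartheta_\sigma h_\sigma^{1/p-m}$ on the site. The sites are disjoint, so Jensen's inequality for the norm $|\cdot|_p$ finishes the proof. □

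*Sites near the origin.* Take $T_\sigma=1$, sites inside $[1/4,1/2]$, and a fixed $f_1\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$. Then $g_1\ge c$ on the sites.

(a) Take $h=n^{-1/(2\beta+3)}$, $\vartheta=h^\beta$ and $\lfloor1/(8h)\rfloor$ sites with $H=2$. The lemma gives $\mathcal R_n\ge cn^{-s/(2\beta+3)}$.

(b) If $\gamma\ge1$, take one site with $h=(\ln n/n)^{1/(2\gamma+1)}$, $\vartheta=h^{\gamma-1}\le1$ and $H=\lfloor1/(4h)\rfloor$. This gives $\mathcal R_n\ge c(\ln n/n)^{s'/(2\gamma+1)}$.

We have $\gamma<1$ exactly when $m=0$ and $s<1/r$. In that case, take two adjacent intervals of length $h=n^{-1/(2\gamma+1)}$, with $\vartheta=h^{\gamma-1}$. Add to $f_1$ a smooth bump of width $4h$ that equals $\vartheta$ on both. By the argument for (6.22), $\mathcal N(f_1)$ remains bounded. This gives $\mathcal R_n\ge cn^{-s'/(2\gamma+1)}$.

(c) Let $a\ge1$ and $p=p_2<\infty$. We spread the perturbation over many levels, an idea used for the Gaussian model in [13]; the elbow itself goes back, for densities, to [12]. For a small $\epsilon'>0$, consider the levels $h=2^{-j}$ with

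$$n^{-2\epsilon'}\le(nh^{2\beta+3})^{r/2}\le n^{-\epsilon'}.$$

Their number is of order $\ln n$. Use all of them if $q>r$ and just one otherwise, and let $\nu$ be the number used. At each level put

$$\vartheta=\Big(\frac{\ln n}{nh^3}\Big)^{1/2},\qquad V=\Big(\frac{\nu^{-1/q}h^\beta}\vartheta\Big)^r,$$

and take $\lfloor V/h\rfloor$ sites with $H=\lceil n^{\epsilon'/2}\rceil$. For small $\epsilon'$ and large $n$, we have $\vartheta\le1$ and $h\le n^{-3\epsilon'}\le V\le n^{-\epsilon'}$. The total length of the sites tends to zero, so they fit in $[1/4,1/2]$.

Conditions (6.19) and (6.20) hold. Since $\mu_0=r/p$ and $\beta\mu_0=m+3\alpha_0$, each level has $\vartheta h^{-m}V^{1/p}=\nu^{-\mu_0/q}(\ln n/n)^{\alpha_0}$. Hence $\mathcal R_n\ge c\,\nu^{1/p-\mu_0/q}(\ln n/n)^{\alpha_0}\ge c\varphi_n$.

*Distant sites.* Let $\mathcal T$ be a finite set of numbers $T\ge4$, any two of which have ratio at least two. Suppose that for each $T\in\mathcal T$ we have numbers $h,V,\vartheta,S$ with

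$$S=L_*T^{-a},\qquad\vartheta V^{1/r}=M_*h^\beta,\qquad n\vartheta^2h^3=ST, \tag{6.23}$$

$$h\le1,\qquad h\le V\le T,\qquad\vartheta V\le S, \tag{6.24}$$

where $M_*,L_*\in(0,1]$. Place $\max(1,\lfloor V/(4h)\rfloor)$ disjoint intervals of length $4h$ in $[T,2T]$. On each, put a rescaled smooth bump equal to $\vartheta$ on the two middle quarters. These two quarters form a site with $H=2$.

Let $f_1$ be the sum of all these bumps and of the functions $ST^{-1}\eta(\cdot/T)$, $T\in\mathcal T$, where $\eta$ is a fixed smooth density supported in $(2,4)$. Then $g_1\ge S/(4T)$ on $[T,2T]$, which gives (6.19).

The mass attached to $T$ is at most $CS$ and lies in $[T,4T]$. The tail term of $\mathcal N(f_1)$ is thus at most $CL_*|\mathcal T|^{1/b}$. The wide bumps contribute at most $C\sum_TS\le C$ to the Besov term, and the narrow ones are controlled by (6.20) and (6.22). So, provided that (6.20) holds and $L_*|\mathcal T|^{1/b}\le1$,

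$$\mathcal R_n\ge c\,\big|(\vartheta h^{-m}V^{1/p})_{T\in\mathcal T}\big|_p. \tag{6.25}$$

Both provisos hold for a single $T$ with $M_*=L_*=1$, as in (d) and (e).

(d) Impose $V=T$ and $\vartheta V=S$. Then (6.23) gives

$$T=n^{\beta/(a\beta+3(\gamma+a))},\qquad h=T^{-(1+a-1/r)/\beta}.$$

Thus (6.24) holds, and (6.25) reads $\mathcal R_n\ge cn^{-\alpha_1}$.

(e) Impose $V=h$ and $\vartheta V=S$. Then

$$h=n^{-1/(1+\gamma+\gamma/a)},\qquad T=h^{-\gamma/a},$$

and $\mathcal R_n\ge ch^{s'}$. For $a<1$ this is $cn^{-\alpha_2}$.

(f) Let $p=p_1$ and $a\ne1$. Impose $V=T$ if $a>1$, and $\vartheta V=S$ if $a<1$. For each $T$, the system (6.23) then has a unique solution. In the notation (6.17), it satisfies

$$h^{A'}=M_*^{-2}L_*^{\lambda'}n^{-\alpha'}T^{B'}. \tag{6.26}$$

For $M_*=L_*=1$, the logarithms in base $n$ of all these quantities are affine functions of $t=\log_nT$. If $a>1$, let $t$ run between $0$ and its value in (d). If $a<1$, let it run between its values in (d) and (e). The latter two differ, because $a+3(\gamma+a)/\beta>a+1+a/\gamma$.

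Each inequality of (6.24) that we have not imposed as an equality holds at both ends of this range. At one end at least, it holds with a margin of a positive power of $n$. It therefore holds with such a margin throughout the middle third, and it survives when $M_*$ and $L_*$ are of the order of powers of $\ln n$.

Let $\mathcal T$ consist of the $\nu\asymp\ln n$ powers of two for which $t$ lies in this middle third. Take $M_*=\nu^{-1/\bar q}$ and $L_*=\nu^{-1/b}$.

If $p\ne r$, then $B'\ne0$. By (6.26), each dyadic scale is used by a bounded number of $T$, so $|(a_j)|_q\le CM_*\nu^{1/q}$. If $p=r$, all $T$ use the same scale, so $|(a_j)|_q\le CM_*\nu^{1/r}$. In both cases (6.20) holds.

By (6.16) and (6.23), with $z$ evaluated at $P_0$,

$$\vartheta h^{-m}V^{1/p}=(\vartheta V^{1/r})^{\mu_0}(\vartheta V)^{\lambda_0-\alpha_0}\vartheta^{2\alpha_0}h^{-m}V^z=M_*^{\mu_0}L_*^{\lambda_0}n^{-\alpha_0}.$$

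Hence $\mathcal R_n\ge cn^{-\alpha_0}\nu^{1/p-\mu_0/\bar q-\lambda_0/b}$. If the exponent of $\nu$ is negative, use (d) instead, since $\alpha_1=\alpha_0$ at $p=p_1$.

Constructions (a)–(f) prove part 1. Constructions (d) and (e) make no assumption on the signs of $\alpha_1$ and $s'$, which gives the first claim of part 2. If (A2) is removed, delete the tail term from $\mathcal N$ and use one distant site with $T=n$ and $h=V=\vartheta=S=1$. The lemma then gives $\mathcal R_n\ge c$. □

**Proof of Corollary 4.1:** On $(0,1)$, (A2) holds for every $a$. Choose $a$ so large that $p_1<1$ and $\alpha_1>0$, and apply Theorem 4.1. For the lower bounds, constructions (a)–(c) use only functions supported in $(0,1)$. □
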